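# A Short Proof of the Mean-square Guarantee for Combined Proportionate Recursive Maximum Correntropy Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

The main conclusion of Qin, Tao, Yang and Jiang is that an adaptive convex combination of two proportionate recursive maximum correntropy criterion (PRMCC) filters does at least as well in steady state as its better component, up to the truncation of the mixing parameter. Their argument treats three cases within an approximate model. We show that in this model all three cases are one optimality condition for a parabola.

A one-step potential inequality then proves the guarantee for the actual recursion, with an explicit error term. It concerns the time-averaged mean-square deviation and holds for arbitrary causal components with finite fourth moments. It assumes independent white Gaussian regressors and i.i.d. noise under which the correntropy score has positive mean slope. For the linearized PRMCC model, the stability, steady-state, tracking and cross-deviation formulas follow from one scalar recursion.

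## 1. Introduction

Adaptive filters based on the maximum correntropy criterion resist outliers, but they still trade convergence speed against steady-state error. A common remedy is to run a fast and a slow filter and to learn a convex combination of their outputs [2, 5]. In [1], this was done with two PRMCC filters, giving the combinational PRMCC (CPRMCC) algorithm. The analysis there culminates in [1, Eq. (64)], which says the following about the mean-square deviation (MSD) of the combination:

- It is approximately that of the better component when the mixing parameter settles at an endpoint.
- It is smaller than that of both components when the parameter settles in the interior.

Existing analyses of such combinations are either stochastic [1–4] or deterministic [6]. In [2], the expected update was approximated and examined in three cases, and [1] follows that argument. The best constant mixing parameter minimizes a parabola, as reviewed in [4]. In [6], a Kullback–Leibler potential gave a rigorous bound for squared error and bounded signals. In the arXiv version, that bound loses a multiplicative factor, which exceeds 4 at the usual truncation level.

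Related tools come from online learning. In [7–9], gradient descent on reparameterized convex losses was analyzed by comparison with mirror descent. In [10, Theorem 4.1], following [11], the telescoping argument of [12] was extended from squared distances to general smooth potentials.

In this paper, we first prove [1, Eq. (64)] in the model where it was derived, for every step size and without examining the dynamics case by case (Theorem 1). We then remove the approximations of that model, under Assumptions 1–3 below and at the price of an explicit error term (Theorem 2). The telescoping step is, up to constants, a scalar instance of the principle in [10, 11]. Its potential is the Bregman divergence that [7, 8] associate with the reparameterization. Our contribution is to apply it directly to the truncated correntropy update, which avoids both the stationary-point analysis and the comparison with mirror descent. No result of the cited papers is needed in the proofs.

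Section 2 recalls the algorithms, and Section 3 analyzes them. Section 4 discusses the scope of the results, and Section 5 concludes.

**Notation:** Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean norm. We write $\operatorname{sgm}(b)=1/(1+\exp(-b))$, and $[\,\cdot\,]_{-b^+}^{b^+}$ denotes truncation to $[-b^+,b^+]$. For a horizon $L$, we put $\langle X\rangle=L^{-1}\sum_{n=1}^L\mathrm E[X(n)]$. The symbol $\mathrm E_n$ denotes expectation given everything up to time $n-1$.

## 2. The PRMCC and CPRMCC Algorithms

The unknown system has $N$ taps and obeys

$$d(n)=\mathbf w^T(n-1)\mathbf x(n)+v(n),\qquad \mathbf w(n)=\mathbf w(n-1)+\mathbf q(n),$$

with $\mathbf w(0)=[w_1,\dots,w_N]^T\neq\mathbf 0$. The $\mathbf q(n)$ are i.i.d. $\mathcal N(\mathbf 0,\sigma_q^2\mathbf I)$, and $\sigma_q=0$ gives a stationary system.

### 2.1. The PRMCC Algorithm

Let $f(e)=e\exp(-e^2/2\sigma^2)$. Filter $j\in\{1,2\}$ has output $y_j(n)=\mathbf w_j^T(n-1)\mathbf x(n)$ and error $e_j(n)=d(n)-y_j(n)$. Starting from $\mathbf w_j(0)=\mathbf 0$ and $\mathbf P_j(0)=\delta^{-1}\mathbf I$, it computes

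$$\begin{aligned}
\mathbf P_j^{-1}(n)&=\lambda\mathbf P_j^{-1}(n-1)+\exp(-e_j^2(n)/2\sigma^2)\,\mathbf x(n)\mathbf x^T(n),\\
\mathbf w_j(n)&=\mathbf w_j(n-1)+\mathbf G_j(n-1)\mathbf P_j(n)\mathbf x(n)f(e_j(n)).
\end{aligned}$$

The diagonal matrix $\mathbf G_j(n)$ has entries

$$\theta_j\left[\frac{1-\alpha}{2N}+\frac{(1+\alpha)|w_{j,i}(n)|}{2\|\mathbf w_j(n)\|_1+\epsilon_0}\right].$$

Here $0<\lambda<1$, $-1\le\alpha<1$, and $\theta_j,\delta,\epsilon_0>0$. The weight error is $\mathbf h_j(n)=\mathbf w(n)-\mathbf w_j(n)$.

### 2.2. The CPRMCC Algorithm

Let $f_b$ be $f$ with bandwidth $\sigma_b$. The combination uses $\rho(n)=\operatorname{sgm}(b(n-1))$ and has error

$$e(n)=d(n)-\rho(n)y_1(n)-(1-\rho(n))y_2(n).$$

With $b(0)=0$ and $\mu_b>0$, its update is

$$b(n)=\big[b(n-1)+\mu_b\rho(n)(1-\rho(n))\xi(n)\big]_{-b^+}^{b^+},\qquad \xi(n)=f_b(e(n))(y_1(n)-y_2(n)).\tag{1}$$

Thus $\rho(n)$ stays in $\mathcal I=[s,1-s]$, where $s=\operatorname{sgm}(-b^+)$.

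## 3. Performance Analysis

We work under three assumptions.

**Assumption 1.** The noise $v(n)$ is i.i.d., and the sequences $v$, $\mathbf x$ and $\mathbf q$ are mutually independent.

**Assumption 2.** The regressors $\mathbf x(n)$ are i.i.d. $\mathcal N(\mathbf 0,\sigma_x^2\mathbf I)$.

**Assumption 3.** The mean slopes $\kappa=\mathrm E[f'(v)]$ and $\kappa_b=\mathrm E[f_b'(v)]$ are positive.

Assumption 2 is the usual independence assumption. In [1], weights and regressors are called uncorrelated, but their higher moments are factored as under independence.

Assumption 3 is implicit in [1, Eqs. (23), (54), (55)]. It holds for every symmetric unimodal density, and hence for all the noises simulated in [1]. Indeed, such a density is a mixture of uniform densities on intervals $[-c,c]$, each of which gives mean slope $f(c)/c>0$.

### 3.1. Performance Analysis for PRMCC

This subsection evaluates the component MSDs in the linearized model. The proofs in Section 3.2 do not depend on it. Put

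$$t_i=\frac{1-\alpha}{2N}+\frac{(1+\alpha)|w_i|}{2\|\mathbf w(0)\|_1},\qquad \omega=\mathrm E[\exp(-v^2/2\sigma^2)],\qquad \eta_{j,i}=\frac{(1-\lambda)\theta_jt_i}{\omega}.$$

Following [1], the model is defined by three replacements:

- $\mathbf G_j\mathbf P_j$ is frozen at $\sigma_x^{-2}\operatorname{diag}(\eta_{j,i})$.
- $f(v+a)$ is replaced by $f(v)+f'(v)a$, where $a$ is the a priori error.
- $\mathbf x\mathbf x^T$ is replaced by $\sigma_x^2\mathbf I$ where it multiplies a weight error.

As in [13], we do not expand in powers of $v$. Each tap then obeys

$$h_{j,i}(n)=[1-\eta_{j,i}f'(v(n))]h_{j,i}(n-1)-\eta_{j,i}\sigma_x^{-2}f(v(n))x_i(n)+q_i(n).\tag{2}$$

**Proposition 1.** *In model (2), the mean weight error of filter $j$ tends to zero from every initial value if and only if*

$$\theta_j<\frac{2\omega}{(1-\lambda)\kappa\max_it_i}.\tag{3}$$

*Let $\nu=\mathrm E[f(v)^2]$ and $\chi=\mathrm E[f'(v)^2]$. If $\eta_{j,i}\chi<2\kappa$ for all $i,j$, then for $j,l\in\{1,2\}$,*

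$$\lim_{n\to\infty}\mathrm E[\mathbf h_j^T(n)\mathbf h_l(n)]=\sum_{i=1}^N\frac{\eta_{j,i}\eta_{l,i}\nu/\sigma_x^2+\sigma_q^2}{(\eta_{j,i}+\eta_{l,i})\kappa-\eta_{j,i}\eta_{l,i}\chi}.\tag{4}$$

*Proof.* The last two terms of (2) are centered given the past and $v(n)$. So each step multiplies the mean by $1-\eta_{j,i}\kappa$, which gives (3).

Likewise, each step multiplies $\mathrm E[h_{j,i}h_{l,i}]$ by

$$c_{jl}=\mathrm E[(1-\eta_{j,i}f'(v))(1-\eta_{l,i}f'(v))]$$

and adds the $i$-th numerator of (4). The $i$-th denominator is $1-c_{jl}$. The hypothesis gives $c_{jj}<1$, and Cauchy–Schwarz gives $|c_{jl}|<1$. Summing the geometric series proves (4). ∎

For slow adaptation, [1] omits the $\chi$ term. With $\tau=(1-\lambda)\theta_j/\omega$ and $\sum_it_i=1$, the MSD becomes

$$\frac1{2\kappa}\Big(\frac{\tau\nu}{\sigma_x^2}+\frac{\sigma_q^2}{\tau}\sum_it_i^{-1}\Big).$$

For $\nu,\sigma_q>0$, this is smallest at $\tau=\sigma_x\sigma_q(\sum_it_i^{-1}/\nu)^{1/2}$, which determines the optimal $\theta_j$ or $\lambda$.

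Replacing $\omega,\kappa,\nu,\chi$ by polynomial approximations in the noise moments gives [1, Eqs. (23), (29), (36)–(39), (45)–(49)], with two qualifications. For $j=l$ only, [1] also retains the term $f(v)f''(v)a^2$ of $f(v+a)^2$, which adds $\mathrm E[f(v)f''(v)]$ to $\chi$ in the same recursion. Also, the $\sigma_q^2$ term in [1, Eq. (49)] should be divided by $\theta_1+\theta_2$.

### 3.2. Performance Analysis for the CPRMCC

From now on, the components may be any causal filters with $\mathrm E\|\mathbf h_j(n)\|^4<\infty$ for each $n$. The exact PRMCC filters qualify, because $f$ and $\mathbf G_j$ are bounded and $\mathbf 0\prec\mathbf P_j(n)\preceq\lambda^{-n}\delta^{-1}\mathbf I$.

#### 3.2.1. Mean-square Performance Analysis

Define the convex quadratics

$$J_n(r)=\|r\mathbf h_1(n-1)+(1-r)\mathbf h_2(n-1)\|^2,\qquad J(r)=\langle J_n(r)\rangle .$$

The weight vector that produces the combined output has average deviation

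$$\mathrm{MSD}_C=\langle J_n(\rho(n))\rangle .$$

Put $\mathrm{MSD}_1=J(1)$, $\mathrm{MSD}_2=J(0)$ and $\mathrm{MSD}_{12}=\langle\mathbf h_1^T(n-1)\mathbf h_2(n-1)\rangle$. Whenever steady-state values exist, they are the limits of these averages as $L\to\infty$.

Let $\Delta_j=\mathrm{MSD}_j-\mathrm{MSD}_{12}$ and

$$D=\Delta_1+\Delta_2=\langle\|\mathbf h_1(n-1)-\mathbf h_2(n-1)\|^2\rangle .$$

If $D=0$, the components coincide in mean square and all the MSDs agree, so we assume $D>0$. Expanding the square gives

$$J(r)=\mathrm{MSD}_{12}+r^2\Delta_1+(1-r)^2\Delta_2 .$$

Its minimizer $r^*$ on $\mathcal I$ is the point nearest to $\Delta_2/D$. Substitution gives the minimum value

$$J^*=\begin{cases}
\mathrm{MSD}_1-2s\Delta_1+s^2D,& r^*=1-s,\\
\mathrm{MSD}_{12}+\Delta_1\Delta_2/D,& s<r^*<1-s,\\
\mathrm{MSD}_2-2s\Delta_2+s^2D,& r^*=s.
\end{cases}\tag{5}$$

In the middle line both $\Delta_j$ are positive, and $J^*=\mathrm{MSD}_j-\Delta_j^2/D<\mathrm{MSD}_j$ for $j=1,2$. By convexity, we always have

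$$J^*\le\min\{\mathrm{MSD}_1,\mathrm{MSD}_2\}+s|\mathrm{MSD}_1-\mathrm{MSD}_2|.\tag{6}$$

Formula (5) is the right-hand side of [1, Eq. (64)] with the truncation error written out. The claim of [1] is therefore that the combination attains $J^*$.

The reason is that $\xi(n)$ points, on average, down the parabola. Put $m_n=\max_j\|\mathbf h_j(n-1)\|$ and $\nu_b=\mathrm E[f_b(v)^2]$. We claim that

$$\mathrm E_n[\xi(n)]=-\tfrac12\kappa_b\sigma_x^2J_n'(\rho(n))+R_n,\qquad |R_n|\le3\sigma_x^4m_n^4/\sigma_b^2,\tag{7}$$

$$\mathrm E_n[\xi^2(n)]\le2\nu_b\sigma_x^2\|\mathbf h_1(n-1)-\mathbf h_2(n-1)\|^2+24\sigma_x^4m_n^4.\tag{8}$$

*Proof of (7) and (8).* Suppress the time index and write $\xi=f_b(v+a)u$, where

$$a=\mathbf x^T(\rho\mathbf h_1+(1-\rho)\mathbf h_2),\qquad u=\mathbf x^T(\mathbf h_2-\mathbf h_1).$$

Given the past, $(a,u)$ is centered Gaussian and independent of $v$, with standard deviations at most $\sigma_xm_n$ and $2\sigma_xm_n$. Direct computation and Hölder's inequality give

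$$\mathrm E_n[au]=-\tfrac12\sigma_x^2J_n'(\rho),\qquad \mathrm E_n|a^3u|\le6\sigma_x^4m_n^4,\qquad \mathrm E_n[a^2u^2]\le12\sigma_x^4m_n^4 .$$

For a standard normal $Z$, we have $f_b(e)=\sigma_b\mathrm E[Z\sin(Ze/\sigma_b)]$. Hence all derivatives of $f_b$ are bounded, with $|f_b'|\le1$ and $|f_b'''|\le3/\sigma_b^2$.

Expand $f_b(v+a)$ to second order in $a$. The terms $f_b(v)u$ and $f_b''(v)a^2u/2$ of $\xi$ are odd in $\mathbf x$, so they have conditional mean zero. The linear term has conditional mean $\kappa_b\mathrm E_n[au]$, and the remainder is at most $|a^3u|/(2\sigma_b^2)$ in absolute value. This proves (7). The bound $f_b(v+a)^2\le2f_b(v)^2+2a^2$ proves (8). ∎

#### 3.2.2. Steady-State Behavior of the Mixing Parameter

The model of [1] drops $R_n$, interchanges expectation and truncation, and treats the steady-state $\rho$ as independent of the components and nonrandom. (Nonrandomness need not be assumed when $J'$ has no zero on $\mathcal I$. The mean step then has a strict sign, so stationarity forces $\mathrm E[b]=\pm b^+$, and hence $b=\pm b^+$ almost surely.)

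In this model, $J$ takes its steady-state coefficients and $\mathrm{MSD}_C=J(\rho)$, where

$$b=\big[b-c\rho(1-\rho)J'(\rho)\big]_{-b^+}^{b^+},\qquad \rho=\operatorname{sgm}(b),\qquad c=\tfrac12\mu_b\kappa_b\sigma_x^2.\tag{9}$$

This is the stationary form of [1, Eq. (52)], in which a polynomial approximation stands in for $\kappa_b$. Only the sign of $c$ matters.

**Theorem 1 (the result of [1]).** *For every $c>0$, equation (9) has the unique solution $\rho=r^*$. Hence, in this model, the steady-state MSD is given by (5) and satisfies (6).*

*Proof.* Equation (9) says that the step either vanishes or points outward at an endpoint. Equivalently, $J'(\rho)(r-\rho)\ge0$ for all $r\in\mathcal I$. Since $J$ is strictly convex, this holds exactly at its minimizer on $\mathcal I$. ∎

We now turn to the actual recursion (1), with none of these approximations.

**Theorem 2.** *Under Assumptions 1–3, for every horizon $L$ and all $\mu_b,\sigma_b,b^+>0$,*

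$$\mathrm{MSD}_C\le J^*+\varepsilon\le\min\{\mathrm{MSD}_1,\mathrm{MSD}_2\}+s|\mathrm{MSD}_1-\mathrm{MSD}_2|+\varepsilon,\tag{10}$$

*where $Q=\langle m_n^4\rangle$ and*

$$\varepsilon=\frac1{\kappa_b}\left[\frac{4b^+}{\mu_b\sigma_x^2L}+\frac{\mu_b\exp(b^+)}8\big(\nu_bD+12\sigma_x^2Q\big)+\frac{6\sigma_x^2Q}{\sigma_b^2}\right].$$

*Proof.* Write $r=r^*=\operatorname{sgm}(b^*)$. We choose a potential whose derivative cancels the factor $\rho(1-\rho)$ in (1). For $|b|\le b^+$, let

$$\varphi(b)=\frac{\operatorname{sgm}(b)-r}{\operatorname{sgm}(b)(1-\operatorname{sgm}(b))}=(1-r)(1+\exp(b))-r(1+\exp(-b)).$$

Extend $\varphi$ to the real line by its endpoint values, and put $\Phi(b)=\int_{b^*}^b\varphi(t)\,dt$.

The function $\varphi$ is nondecreasing, is $\exp(b^+)$-Lipschitz, and vanishes at $b^*$. Therefore $\Phi\ge0$, truncation cannot increase $\Phi$, and $\Phi(0)\le|b^*\varphi(0)|\le2b^+$. Using $\rho(1-\rho)\le1/4$, we obtain from (1)

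$$\Phi(b(n))\le\Phi(b(n-1))+\mu_b(\rho(n)-r)\xi(n)+\frac{\mu_b^2\exp(b^+)}{32}\xi^2(n).\tag{11}$$

By (7) and the convexity of $J_n$,

$$\mathrm E_n[(\rho(n)-r)\xi(n)]\le-\tfrac12\kappa_b\sigma_x^2\big[J_n(\rho(n))-J_n(r)\big]+|R_n| .$$

Take expectations in (11) and sum over $n\le L$. The potential telescopes, leaving

$$\tfrac12\kappa_b\sigma_x^2(\mathrm{MSD}_C-J^*)\le\frac{2b^+}{\mu_bL}+\frac{\mu_b\exp(b^+)}{32}\langle\xi^2\rangle+\langle|R_n|\rangle .$$

Inserting (7) and (8) gives the first inequality of (10), and (6) gives the second. ∎

The three terms of $\varepsilon$ account for the transient, the gradient noise, and the higher powers of the a priori error. All three effects are neglected in (9).

For the steady state, we call the components *ergodic* if, with $J$ the limiting parabola,

$$A_K:=\limsup_{k\to\infty}\mathrm E\sup_{0\le r\le1}\Big|\frac1K\sum_{n=k}^{k+K-1}J_n(r)-J(r)\Big|\longrightarrow0\quad(K\to\infty).$$

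This holds if $(\mathbf h_1,\mathbf h_2)$ is stationary and ergodic, by the mean ergodic theorem applied to the three coefficients of $J_n$.

**Corollary 1.** *In addition to Assumptions 1–3, suppose that the components run without feedback from the mixing parameter, that $\sup_n\mathrm E[m_n^4]<\infty$, and that $J$ converges as $L\to\infty$. Let $J^*$, $r^*$, $\Delta_j$ and $D>0$ refer to the limit, and put $\varepsilon_\infty=\limsup_L\varepsilon$.*

*(i) We have $\limsup_L\mathrm{MSD}_C\le J^*+\varepsilon_\infty$. The error $\varepsilon_\infty$ can be made arbitrarily small by taking $\sigma_b$ large and then $\mu_b$ small. If $r^*$ is interior and $\varepsilon_\infty<\min_j\Delta_j^2/D$, the combination is strictly better than both components.*

*(ii) If the components are also ergodic, then*

$$\liminf_L\mathrm{MSD}_C\ge J^*-\gamma,\qquad \limsup_L D\langle(\rho(n)-r^*)^2\rangle\le\varepsilon_\infty+\gamma,$$

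*where $\gamma\to0$ as $\mu_b\to0$ with the other parameters fixed.*

*Proof.* Part (i) follows from (5) and (10), because $\kappa_b\to1$ as $\sigma_b\to\infty$ by dominated convergence. For (ii), Appendix A shows that

$$\gamma:=\limsup_L\big|\mathrm{MSD}_C-\langle J(\rho(n))\rangle\big|\longrightarrow0\quad(\mu_b\to0).\tag{12}$$

Average the inequality $J(\rho)\ge J^*+D(\rho-r^*)^2$, which is valid on $\mathcal I$, and use (i). ∎

## 4. Scope of the Results

For arbitrary components, a step-size term in (10) is necessary. Take Gaussian noise, $\mathbf h_1\equiv\mathbf 0$, and $\mathbf h_2$ a fixed unit vector, so that $J^*=s^2$. The event $\{1\le u\le2,\ -4\le v\le-3\}$ has a probability $p>0$ that does not depend on $\mu_b$, $\sigma_b$ or $b^+$. On this event $\xi(n)$ is negative and bounded away from zero, so $b(n)=-b^+$ once $\mu_b$ is large. Then $\liminf_L\mathrm{MSD}_C\ge p/4$, however small $s$ and $1/\sigma_b$ are.

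The constants in $\varepsilon$ are not optimized. We do not claim that $\varepsilon$ is small at the value $\mu_b=50$ used in the simulations of [1].

Like [1], we do not prove that the nonlinear PRMCC filters reach a steady state. Proposition 1 concerns model (2), and the conditions on the components in Corollary 1 are hypotheses. Theorem 2 applies to the exact PRMCC filters without those conditions.

## 5. Conclusion

In the model of [1], the steady-state guarantee for CPRMCC is the optimality condition for a parabola on an interval. Under Assumptions 1–3, one potential inequality gives the guarantee for the time-averaged MSD of the actual algorithm, with explicit truncation and error terms. Neither argument needs the component MSD formulas, which in the linearized model are all instances of (4).

## Appendix A. Proof of (12)

Since $\operatorname{sgm}$ is $1/4$-Lipschitz, (1) gives $|\rho(n+1)-\rho(n)|\le\mu_b|\xi(n)|/16$. Also, $|J_n'|\le4m_n^2$ on $[0,1]$. By (8), the moment hypothesis and Cauchy–Schwarz,

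$$\mathrm E|J_n(\rho(n))-J_n(\rho(k))|\le C\mu_b|n-k|,\tag{13}$$

with $C$ independent of $n$, $k$ and $\mu_b$. The same bound holds with $J$ in place of $J_n$.

Split time into blocks of length $K$. In both averages in (12), replace $\rho(n)$ by its value at the start of its block. By (13), this costs at most $2C\mu_bK$. The remaining difference is asymptotically at most $A_K$. Hence $\gamma\le A_K+2C\mu_bK$. Let $\mu_b\to0$ and then $K\to\infty$. ∎

Inequality (13) also settles an indexing difference. In [1, Eq. (40)], $\rho(n)$ multiplies the already updated components, which corresponds to $J_n(\rho(n-1))$ here. Under the hypotheses of Corollary 1, the two steady-state MSDs differ by at most $C\mu_b$.

## References

[1] Z. Qin, J. Tao, L. Yang, M. Jiang, Proportionate recursive maximum correntropy criterion adaptive filtering algorithms and their performance analysis, arXiv:2210.12311.

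[2] J. Arenas-García, A. R. Figueiras-Vidal, A. H. Sayed, Mean-square performance of a convex combination of two adaptive filters, IEEE Trans. Signal Process. 54 (3) (2006) 1078–1090.

[3] S. S. Kozat, A. T. Erdogan, A. C. Singer, A. H. Sayed, Steady-state MSE performance analysis of mixture approaches to adaptive filtering, IEEE Trans. Signal Process. 58 (8) (2010) 4050–4063.

[4] J. Arenas-García, L. A. Azpicueta-Ruiz, M. T. M. Silva, V. H. Nascimento, A. H. Sayed, Combinations of adaptive filters, arXiv:2112.12245.

[5] L. Shi, Y. Lin, Convex combination of adaptive filters under the maximum correntropy criterion in impulsive interference, IEEE Signal Process. Lett. 21 (11) (2014) 1385–1388.

[6] M. A. Donmez, S. Tunc, S. S. Kozat, A deterministic analysis of an online convex mixture of expert algorithms, arXiv:1209.6409. Journal version with H. Ozkan: IEEE Trans. Neural Netw. Learn. Syst. 26 (7) (2015) 1575–1580.

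[7] E. Amid, M. K. Warmuth, Reparameterizing mirror descent as gradient descent, arXiv:2002.10487.

[8] U. Ghai, Z. Lu, E. Hazan, Non-convex online learning via algorithmic equivalence, arXiv:2205.15235.

[9] A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, A. Varvitsiotis, Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback, arXiv:2605.26373.

[10] A. Soleymani, G. Farina, P. Jaillet, Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader, arXiv:2609.09466.

[11] M. Ş. Ahunbay, First-order (coarse) correlated equilibria in non-concave games, preprint, 2024.

[12] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, in: Proc. ICML, 2003.

[13] B. Chen, L. Xing, J. Liang, N. Zheng, J. C. Príncipe, Steady-state mean-square error analysis for adaptive filtering under the maximum correntropy criterion, IEEE Signal Process. Lett. 21 (7) (2014) 880–884.
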